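\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ev}[1]{\langle\psi|#1|\psi\rangle}

\begin{document}
\title{Failure of the Strong Converse for Faithful Simulation of
Distributed Quantum Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob share many copies of a state $\rho^{AB}$. Using one-way
classical communication and common randomness, Bob must faithfully simulate a
function of two local measurements. Does the required rate depend on the error
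that is tolerated? In classical coding for computing it does not. We show that
in the quantum problem it can, by an arbitrarily large factor. For each even
$N\geq4$ we give a measurement on an entangled source whose side information
is erased with probability $p\in(0,1)$, and we find its optimal rate, with
unlimited common randomness, at every error level. The rate is $2p$ for $p<1/2$
and $Np$ for $p>1/2$. For $p=1/2$ the smallest error converges to exactly $1/2$
at every rate strictly between $1$ and $N/2$. In this example the
vanishing-error rate is therefore discontinuous in the state, and at $p=1/2$ a
sublinear number of extra ebits reduces it from $N/2$ to $1$.
\end{abstract}

\section{Introduction}

In most problems of information theory the optimal rate is a sharp threshold.
On one side of it the error can be driven to zero, and on the other side it
tends to one. The second statement is the strong converse. It holds for coding
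for computing, where Alice knows $U$, Bob knows $V$, and Bob wants $g(U,V)$.
Orlitsky and Roche \cite{OR} showed that the optimal rate is the conditional
graph entropy $H_G(U|V)$, and by a theorem of Tyagi and Watanabe \cite{TW} no
fixed error probability below one allows a smaller rate.

H{\o}st-Madsen \cite{HM} introduced a quantum version of this problem, building
on Winter's faithful simulation of measurements \cite{Winter} and its extensions
\cite{WHBH,AHP}. Here $U$ and $V$ are the outcomes of local measurements on a
state $\rho^{AB}$. Bob must produce $g(U,V)$ with the correct correlation to a
reference system that purifies $\rho^{AB}$. The paper \cite{HM} gives achievable
rates for vanishing error and leaves the converse open.

We ask whether the quantum problem has a single threshold at all. The closest
known results suggest that it should. There are strong converses for measurement
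compression \cite{Winter}, for measurement compression with quantum side
information that Bob must preserve \cite{LWD}, and for computing total functions
of classical inputs with one-way quantum messages \cite{Suruga}. For the quantum
capacity of degradable channels, Morgan and Winter \cite{MW} proved a converse
that stops at a constant error level. That level turned out to be a limit of the
method: the full strong converse is now known for degradable and antidegradable
channels \cite{Kondra}, and for all finite-dimensional channels \cite{CT,BT}.

We show that for the problem of \cite{HM} the answer is nevertheless no. We
solve one family of instances exactly, at every error level, with unlimited
common randomness. Alice holds $N-1$ bits and one qubit per copy. For one member
of the family the optimal rate is $N/2$ for all errors below $1/2$, and $1$ for
all errors from $1/2$ up. The family also shows that the rate in \cite{HM} can
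be exactly optimal for one state and too large by a factor $N/2$ for states
arbitrarily close to it.

The low rate comes from state merging \cite{HOW}, which Alice and Bob can carry
out without extra entanglement when fewer than half of the copies are erased.
This is the erasure threshold of \cite{BDS}; a related jump at that threshold
occurs in quantum identification \cite{HW}. The converse compares Bob with a
second receiver who holds erased qubits, as in \cite{BDS,MW}. It uses an
inequality of Barnum and Knill \cite{BK}, and the idea from \cite{DFW} of
sampling the errors of a pretty good measurement. What is new is a function for
which the qubit that is merged does the work of $N$ classical bits, and a proof
that nothing cheaper than those bits works when merging is impossible.

Logarithms are to base 2, $h_2$ is the binary entropy, and
$[n]=\{1,\ldots,n\}$. We write $X,Y,Z$ for the Pauli matrices and $\Phi$ for
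the ebit, the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. A sub-POVM is a
family of positive semidefinite operators whose sum is at most $I$. Inverses are
taken on the support. For a set of indices $J$ we write $x_J=(x_i)_{i\in J}$,
and likewise for quantum systems.

\section{Problem Statement}

An instance consists of a finite-dimensional state $\rho^{AB}$, POVMs
$\{\Lambda^A_u\}$ and $\{\Lambda^B_v\}$, and a function $g$. The measurement to
be simulated on $\omega=(\rho^{AB})^{\otimes n}$ is
\begin{align*}
\Lambda_{z^n}=\bigotimes_{i=1}^n\Lambda_{z_i},\qquad
\Lambda_z=\sum_{u,v:\,g(u,v)=z}\Lambda^A_u\otimes\Lambda^B_v .
\end{align*}

\begin{definition}
A code of rate $R$ has a common random variable $m$, a POVM
$\{\Gamma^{(m)}_j\}_{j\in[s]}$ on $A^n$ with $s\leq2^{nR}$, and for each $(m,j)$
a POVM $\{D^{(m,j)}_{z^n}\}$ on $B^n$. It implements
$\tilde\Lambda_{z^n}=\E_m\sum_j\Gamma_j^{(m)}\otimes D^{(m,j)}_{z^n}$, and its
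error is
\begin{align}
d=\frac12\sum_{z^n}\big\|\sqrt\omega\,(\tilde\Lambda_{z^n}-\Lambda_{z^n})
\sqrt\omega\big\|_1 . \label{eq:d}
\end{align}
Let $\epsilon_n(R)$ be the infimum of $d$ over codes of rate $R$, with no limit
on the common randomness. For $0\leq\epsilon<1$ put
\begin{align*}
R^*(\epsilon)=\inf\Big\{R:\limsup_{n\to\infty}\epsilon_n(R)\leq\epsilon\Big\}.
\end{align*}
We write $\epsilon_n(R,e)$ for the infimum of $d$ when the POVMs may also act on
$e$ extra shared ebits.
\end{definition}

By \cite[Lemma 4]{WHBH}, $d$ is the normalized trace distance between the actual
and the ideal joint state of Bob's output and the reference. The faithful
simulation rate is $R^*(0)$, and the strong converse says that $R^*(\epsilon)$
is constant. The quantity (\ref{eq:d}) is half of that in \cite{HM}, and we
require complete POVMs so that Bob always gives an output. Neither convention
affects $R^*(0)$. Bob's measurement may be collective and may depend on the
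message, as it does in the proof of \cite[Theorem 5]{HM}.

The rest of the paper concerns the following instance.

\begin{example}\label{ex:main}
Let $N\geq4$ be even and $0<p<1$. Alice has a table $x$, uniform on
\begin{align*}
\cX=\{x:\ZN\to\{0,1\}\ \text{ with } x(0)=0\},\qquad|\cX|=2^{N-1},
\end{align*}
and one half of an ebit. Bob has a uniform index $v\in\ZN$. With probability
$1-p$ he also has the table and the other half of the ebit, and with probability
$p$ both are erased:
\begin{align*}
\rho^{AB}=\frac1{N|\cX|}\sum_{x,v}\pr{x}^{A_1}\otimes\pr{v}^{B_1}\otimes
\Big(&(1-p)\,\pr{x}^{B_2}\otimes\Phi^{A_2B_3}\\
&+p\,\pr{\bot}^{B_2}\otimes\tfrac12I^{A_2}\otimes\pr{0}^{B_3}\Big).
\end{align*}
For $c\in\ZN=\{0,\ldots,N-1\}$ and $a\in\{0,1\}$, let $\Pi_{c,a}$ be the
projector onto $\cos\varphi\,|0\rangle+\sin\varphi\,|1\rangle$ with
$\varphi=\frac{\pi c}{2N}+\frac{\pi a}2$. We call $\{\Pi_{c,0},\Pi_{c,1}\}$
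basis $c$. Alice's measurement reads the table and measures her qubit in a
random basis, and Bob's measurement reads his index:
\begin{align*}
\Lambda^A_{(x,c,a)}=\tfrac1N\pr{x}\otimes\Pi_{c,a},\qquad
\Lambda^B_v=\pr{v}\otimes I .
\end{align*}
The function is a table lookup masked by Alice's outcome,
\begin{align*}
g\big((x,c,a),v\big)=\big(c,\ a\oplus x(c+v)\big).
\end{align*}
\end{example}

For every $p$, the variables $U=(x,c,a)$ and $V=v$ are independent and uniform,
and $\rho^{AB}$ has the same support. The function $g(u,\cdot)$ determines $u$,
so all independent sets in the sense of \cite{OR} are singletons. With $W_A=U$
and $W_B=V$, the communication rate of \cite[Theorem 5]{HM} is
\begin{align}
H(A)-I(U;B)=N-(1-p)N=Np . \label{eq:HM}
\end{align}
This is the cost of sending the table and the bit $a$ for each erased copy.
Alice needs to send the whole table because, once she has measured in basis $c$,
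any entry may be the one that Bob wants.

There is a second approach, in which Alice does not choose the basis. She uses
one agreed entry $x(t)$ to encrypt her qubit, and transfers the qubit to Bob by
state merging. Bob then picks the basis $c=t-v$, for which $x(t)$ is exactly the
entry he needs. Our main result is that one of these two approaches is always
optimal.

\begin{thm}\label{thm:main}
In Example \ref{ex:main}, for $0\leq\epsilon<1$,
\begin{align*}
R^*(\epsilon)=\begin{cases}
2p&\text{if }p<\frac12,\text{ or if }p=\frac12\text{ and }\epsilon\geq\frac12,\\
Np&\text{if }p>\frac12,\text{ or if }p=\frac12\text{ and }\epsilon<\frac12 .
\end{cases}
\end{align*}
For $p=\frac12$,
\begin{align*}
\lim_{n\to\infty}\epsilon_n(R)=\begin{cases}
1&R<1,\\ 1/2&1<R<N/2,\\ 0&R>N/2 .
\end{cases}
\end{align*}
\end{thm}

Thus (\ref{eq:HM}) is the optimal vanishing-error rate exactly when $p\geq1/2$.
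We prove Theorem \ref{thm:main} through the next two theorems, which also allow
extra ebits. Let $E\subseteq[n]$ be the set of erased copies, so that $|E|$ is
binomial with parameters $n$ and $p$.

\begin{thm}\label{thm:ach}
In Example \ref{ex:main}, for all $n$, $R\geq0$ and $e\geq0$,
\begin{align}
\epsilon_n(R,e)&\leq\E\min\big\{1,\,2^{N|E|-\lfloor nR\rfloor}\big\},
\label{eq:ach1}\\
\epsilon_n(R,e)&\leq\E\min\big\{1,\,2^{2|E|-\ell}\big\},\qquad
\ell=\min\{\lfloor nR\rfloor,\,n+e\}. \label{eq:ach2}
\end{align}
Each bound is met by a code whose common randomness is a uniform element of
$\ZN^n$.
\end{thm}

\begin{thm}\label{thm:conv}
In Example \ref{ex:main}:
\begin{enumerate}
\item[(a)] If $R<2p$, then $\epsilon_n(R,e_n)\to1$ for every sequence $e_n$.
\item[(b)] If $p>\frac12$, $R<Np$ and $e_n=o(n)$, then $\epsilon_n(R,e_n)\to1$.
\item[(c)] If $p=\frac12$, $R<N/2$ and $e_n=o(\sqrt n)$, then
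$\liminf_n\epsilon_n(R,e_n)\geq\frac12$.
\end{enumerate}
\end{thm}

By the law of large numbers, the bound (\ref{eq:ach1}) tends to zero for $R>Np$,
and (\ref{eq:ach2}) tends to zero for $R>2p$ when $p<1/2$. When $p=1/2$, the
variable $(2|E|-n)/\sqrt n$ is asymptotically standard normal. For $R>1$ the
bound (\ref{eq:ach2}) then tends to $1/2$ if $e_n/\sqrt n\to0$, and to zero if
$e_n/\sqrt n\to\infty$. Together with Theorem \ref{thm:conv}, this proves Theorem
\ref{thm:main} and the first part of the next corollary. For the second part,
Alice generates the common randomness and sends it at rate $\log N$.

\begin{cor}\label{cor}
Let $p=\frac12$ in Example \ref{ex:main}.
\begin{enumerate}
\item[(a)] For $1<R<N/2$, the error $\epsilon_n(R,e_n)$ tends to $\frac12$ if
$e_n/\sqrt n\to0$, and to zero if $e_n/\sqrt n\to\infty$.
\item[(b)] With any amount of common randomness, including none, the smallest
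error tends to $\frac12$ for $1+\log N<R<N/2$. This interval is nonempty for
$N\geq10$.
\end{enumerate}
\end{cor}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}

We begin with notation that is used in both proofs. From now on $x,v,z$ denote
sequences of length $n$, with $z_i=(c_i,r_i)$. Let $K=[n]\setminus E$. Let $C_i$
be the qubit that is maximally entangled with Alice's $i$th qubit, and let $C_0$
be Bob's part of the extra ebits. Bob holds $v$, $K$, $x_K$ and the quantum
system
\begin{align*}
Q=C_KC_0,\qquad\dim Q=2^{|K|+e}.
\end{align*}
We take the reference to consist of copies of $x,v,K$ and the qubits $C_E$. For
$L\subseteq E$ define a rank-one projector on $C_L$ by
\begin{align*}
\Pi_L(z,x,v)=\bigotimes_{i\in L}\Pi_{c_i,\,r_i\oplus x_i(c_i+v_i)} .
\end{align*}
The $\Pi_{c,a}$ are real, so the outcome $\Pi_{c,a}$ on one half of $\Phi$
leaves the other half in the state $\Pi_{c,a}$. Given $(x,v,K)$, the ideal
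measurement therefore has the following effect:
\begin{align}
z\text{ is uniform, and given $z$ the state of $C_E$ is }\Pi_E(z,x,v).
\label{eq:ideal}
\end{align}

In both codes below, Alice and Bob first read their classical registers. All
operators in (\ref{eq:d}) are then block diagonal. Hence $d$ is the average over
$(x,v,K)$ of the normalized trace distance between the actual state of $(z,C_E)$
and (\ref{eq:ideal}).

\subsubsection{Measuring and binning gives (\ref{eq:ach1})}
The common randomness is $c\in\ZN^n$. Alice measures qubit $i$ in basis $c_i$
and obtains $a_i$. She sends the image of the $nN$ bits $(x,a)$ under a binary
linear map with $\lfloor nR\rfloor$ output bits. Bob learns $a_i$ for $i\in K$
by measuring $C_i$ in basis $c_i$. If the map is injective on the $N|E|$
coordinates that he lacks, he recovers $(x,a)$ and evaluates $g$, which gives
(\ref{eq:ideal}) exactly. For a uniformly random map, injectivity fails with
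probability at most $2^{N|E|-\lfloor nR\rfloor}$. So some fixed map satisfies
(\ref{eq:ach1}).

\subsubsection{Encrypting and merging gives (\ref{eq:ach2})}
Identify Pauli operators on $n+e$ qubits, up to phase, with vectors in the
symplectic space $\mathbb F_2^{2(n+e)}$. Let $\mathcal S$ be an isotropic subspace
of dimension $\ell$, that is, the span of $\ell$ independent commuting Pauli
operators. Call $\mathcal S$ \emph{good} for $E$ if every Pauli operator on the
qubits in $E$ is, up to phase, the restriction of an element of $\mathcal S$.

If $\mathcal S$ is not good, some nonzero vector supported on $E$ is
symplectically orthogonal to $\mathcal S$. For uniformly random $\mathcal S$, a
given nonzero vector has this property with probability
\begin{align*}
\frac{2^{2(n+e)-\ell}-1}{2^{2(n+e)}-1}\leq2^{-\ell}.
\end{align*}
There are fewer than $4^{|E|}$ such vectors. We can therefore fix $\mathcal S$ so
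that the probability over $E$ that it is not good is at most the right side of
(\ref{eq:ach2}). It remains to produce (\ref{eq:ideal}) whenever $\mathcal S$ is
good.

The common randomness is $t\in\ZN^n$. Alice applies
$Y_x=\bigotimes_{i=1}^nY^{x_i(t_i)}$ to her source qubits. She then measures the
$\ell$ generators of $\mathcal S$ and sends the outcomes $j$. If $\Xi_j$ is the
projector of this outcome, the state of $C_EQ$ is proportional to
$Y_x\Xi_j^TY_x$. Transposition changes Pauli operators only by signs, so
$\Xi_j^T$ projects onto a joint eigenspace of $\mathcal S$ that is known to Bob.
He knows $x_K$, and undoes $Y_x$ on $C_K$.

Since $\mathcal S$ is good, for each $i\in E$ there are signed Hermitian Pauli
operators $\bar X_i,\bar Z_i$ on $Q$ such that $X_i\otimes\bar X_i$ and
$Z_i\otimes\bar Z_i$ lie in $\mathcal S$ and fix the range of $\Xi_j^T$. These
products commute, so the barred operators have the same commutation relations as
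the $X_i,Z_i$. They thus define qubits $\bar C_i$, $i\in E$, inside $Q$. In the
state proportional to $\Xi_j^T$, each pair $C_i\bar C_i$ is in the state $\Phi$.
The actual state differs from this by $Y^{x_i(t_i)}$ on each $C_i$, $i\in E$.

Bob sets $c_i=t_i-v_i$ for all $i$. For $i\in E$ he measures $\bar C_i$ in basis
$c_i$ and calls the result $r_i$. For $i\in K$ he draws $r_i$ uniformly. Then $z$
is uniform. Since $Y\Pi_{c,r}Y=\Pi_{c,r\oplus1}$ and $t_i=c_i+v_i$, each $C_i$
with $i\in E$ is left in the state $\Pi_{c_i,\,r_i\oplus x_i(c_i+v_i)}$. This is
(\ref{eq:ideal}).

\section{Proof of Theorem \ref{thm:conv}}

We will use the following lemma twice. It rests on the standard Fourier formula
for noise stability \cite{OD}. Its second part upgrades a weak bound to a strong
one, a task for which polynomial approximation is used in \cite{BT}.

\begin{lem}\label{lem:fourier}
Let $\psi$ be a unit vector, let $b$ be a uniformly random bit string, and let
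$0\leq M(b)\leq I$. The function $M$ and the length of $b$ may depend on an
auxiliary random variable. For $\theta\in[-1,1]$ obtain $b'$ from $b$ by flipping
each bit independently with probability $(1-\theta)/2$. Put
\begin{align*}
P=\E\ev{M(b)},\qquad h(\theta)=\E\ev{M(b')M(b)} .
\end{align*}
\begin{enumerate}
\item[(i)] $h(-1)\geq P(2P-1)$.
\item[(ii)] If, for a sequence of such data, $h_n(\theta)\to0$ for all $\theta$ in
an interval of positive length, then $P_n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
For each value of the auxiliary variable, expand
$M(b)\psi=\sum_J(-1)^{\sum_{i\in J}b_i}f_J$ with vectors $f_J$. Then
\begin{align*}
h(\theta)=\sum_k\alpha_k\theta^k,\qquad
\alpha_k=\E\sum_{|J|=k}\|f_J\|^2\geq0 .
\end{align*}
We have $\alpha_0\geq\E|\langle\psi|f_\emptyset\rangle|^2\geq P^2$. Since
$M^2\leq M$, we also have $\sum_k\alpha_k=h(1)\leq P$. Hence
$h(-1)\geq2\alpha_0-h(1)\geq2P^2-P$.

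For (ii), the functions $h_n$ are analytic and bounded by $1$ on the open complex
unit disk. They tend to zero on a set with an accumulation point in the disk. By
Vitali's theorem they tend to zero on the whole disk, so
$P_n^2\leq h_n(0)\to0$.
\end{proof}

Consider any sequence of codes of rate $R$ that use $e=e_n$ extra ebits. The
proof has five steps.
\begin{enumerate}
\item The error is bounded below by the probability of failing a test.
\item Codes of rate below $2p$ fail the test.
\item Below rate $Np$, the erased tables may be assumed hard to guess.
\item Two receivers with few qubits in common then cannot both pass.
\item For $p\geq1/2$ there are enough erased qubits for a second receiver.
\end{enumerate}

\subsubsection{The error is bounded below by the probability of failing a test}
The test reads $x,v,K$ from the reference, reads Bob's output $z$, and measures
$C_E$ with the projector $\Pi_E(z,x,v)$. By (\ref{eq:ideal}) the ideal measurement
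always passes. If the code passes with probability $P_{\rm pass}$, then
$d\geq1-P_{\rm pass}$. As $P_{\rm pass}$ is an average over $m$, it is enough to
bound it for codes without common randomness.

Let $\Gamma_{j|x}=\langle x|\Gamma_j|x\rangle$, an operator on Alice's $n+e$ qubits.
The unnormalized state of $C_{[n]}C_0$ when the tables are $x$ and the message is
$j$ is
\begin{align}
\rho_{x,j}=\gamma\,\Gamma_{j|x}^T\leq\gamma I,\qquad
\gamma=|\cX|^{-n}2^{-n-e},\qquad\sum_{x,j}\Tr\rho_{x,j}=1 . \label{eq:flat}
\end{align}
Let $\psi$ be a purification of $\bigoplus_{x,j}\rho_{x,j}$. It does not depend on
$K$ or $v$. An operator that depends on $(x,j)$ acts on $\psi$ block by block, and
we usually omit these two indices.

Given the classical registers, Bob's measurement reduces to a POVM $\{D_z\}$ on
$Q$. It depends on $K$, $v$ and $y=(j,x_K)$, but not on $x_E$. For $L\subseteq E$
put
\begin{align*}
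T^L_{K,v}=\sum_zD_z\otimes\Pi_L(z,x,v),\qquad T_{K,v}=T^E_{K,v},
\end{align*}
with the identity on all other qubits. The operator $T^L_{K,v}$ tests only the
copies in $L$. We have
\begin{align*}
0\leq T_{K,v}\leq T^L_{K,v}\leq I,\qquad\Tr_{C_E}T_{K,v}=I^Q,\qquad
P_{\rm pass}=\E_{K,v}\ev{T_{K,v}} .
\end{align*}

\subsubsection{Codes of rate below $2p$ fail the test}
Suppose $v_i'=v_i+N/2$. For any outputs $(c,r)$ and $(c',r')$ we claim that
\begin{align}
\frac1{|\cX|}\sum_{x_i}\Tr\big\{\Pi_{c,\,r\oplus x_i(c+v_i)}\,
\Pi_{c',\,r'\oplus x_i(c'+v_i')}\big\}=\frac12 . \label{eq:half}
\end{align}
If $c+v_i=c'+v_i'$, the two bases are at angle $\pi/4$, and every term equals
$1/2$. Otherwise $x_i(c+v_i)\oplus x_i(c'+v_i')$ is a uniform bit. For fixed $c,c'$
the number $\Tr\{\Pi_{c,a}\Pi_{c',a'}\}$ depends only on $a\oplus a'$, and its two
values add up to $1$. This proves (\ref{eq:half}).

Let $T=T_{K,v}$ and $T'=T_{K,v'}$, with POVMs $\{D_z\}$ and $\{D'_{z'}\}$. Suppose
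$v'_i=v_i+N/2$ for $k$ indices $i\in E$. We use (\ref{eq:half}) at these indices
and the bound $1$ at the others:
\begin{align*}
\sum_{x_E}\Tr\{TT'\}\leq|\cX|^{|E|}2^{-k}\sum_{z,z'}\Tr\{D_zD'_{z'}\}
=|\cX|^{|E|}2^{-k}\dim Q .
\end{align*}
By (\ref{eq:flat}) and $0\leq T,T'\leq I$,
\begin{align}
\|T'T\psi\|^2\leq\gamma\sum_{x,j}\Tr\{T\,T'^2\,T\}
\leq\gamma\sum_{x,j}\Tr\{TT'\}\leq2^{nR-|E|-k}. \label{eq:low}
\end{align}

Now write $v=\bar v+(N/2)b$, where $\bar v\in\ZN^n$ and $b\in\{0,1\}^n$ are
independent and uniform. Apply Lemma \ref{lem:fourier} with $M(b)=T_{K,v}$ and
auxiliary variable $(K,\bar v)$. The number $k$ counts the $i\in E$ with
$b_i\neq b_i'$, so $(|E|+k)/n\to p+p(1-\theta)/2$ in probability. If $R<2p$, this
limit exceeds $R$ for all $\theta$ close enough to $-1$. For those $\theta$,
(\ref{eq:low}) and $\|T'T\psi\|\leq1$ give $h_n(\theta)\to0$. Hence
$P_{\rm pass}\to0$, which proves (a).

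\subsubsection{The erased tables may be assumed hard to guess}
For the rest of the proof, fix $\delta>0$ with $R+\delta<Np$. Given $K$, put
\begin{align*}
\lambda=\frac{2^{-\delta n}}{s\,|\cX|^{|K|}\dim Q}.
\end{align*}
Let $F=F_{x,j}$ be the projector on $Q$ onto the eigenspaces of
$\Tr_{C_E}\rho_{x,j}$ with eigenvalue at most $\lambda$. It does not depend on $v$.
Define
\begin{align}
\tau_{x,j}=F\,(\Tr_{C_E}\rho_{x,j})\,F\leq\lambda I^Q . \label{eq:tau}
\end{align}
The total trace in (\ref{eq:flat}) is $1$, so
$\sum_{x,j}\Tr\{I^Q-F_{x,j}\}\leq1/\lambda$. With $T=T_{K,v}$, we use
(\ref{eq:flat}) and $\Tr_{C_E}T=I^Q$ to get
\begin{align*}
\|T^{1/2}(I-F)\psi\|^2\leq\gamma\sum_{x,j}\Tr\{I^Q-F_{x,j}\}
\leq\frac\gamma\lambda\leq2^{n(R+\delta)-N|E|}.
\end{align*}
The right side tends to zero in probability. The vectors $T^{1/2}\psi$ and
$T^{1/2}F\psi$ have norm at most $1$, so
\begin{align}
P_{\rm pass}\leq\E_K\,\phi(K)+o(1),\qquad
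\phi(K)=\E_v\ev{FT_{K,v}F}\in[0,1]. \label{eq:trunc}
\end{align}
For disjoint sets $L$ and $K$ define
\begin{align}
M(L,K)=\E_v\,FT^L_{K,v}F,\qquad\text{so that}\qquad
0\leq M(L,K)\leq I,\quad\ev{M(L,K)}\geq\phi(K). \label{eq:M}
\end{align}

We next describe the errors made by the pretty good measurement for $x_E$. For
$y=(j,x_K)$ let $\tau_y=\sum_{x_E}\tau_{x,j}$. For operators on $Q$ put
\begin{align*}
\langle\sigma,\sigma'\rangle_y=
\Tr\{\sigma\,\tau_y^{-1/2}\sigma'\,\tau_y^{-1/2}\},
\end{align*}
which is nonnegative when $\sigma,\sigma'\geq0$. For $\Delta\subseteq E$ let
\begin{align*}
q_K(\Delta)=\sum_j\ \sum_{x,\hat x:\ \{i:\,x_i\neq\hat x_i\}=\Delta}
\langle\tau_{x,j},\tau_{\hat x,j}\rangle_y .
\end{align*}
Then $\sum_\Delta q_K(\Delta)=\sum_y\Tr\tau_y\leq1$. For each $\hat x$ at most
$|\cX|^{|\Delta|}$ sequences $x$ occur in the sum, so (\ref{eq:tau}) gives
\begin{align*}
q_K(\Delta)\leq|\cX|^{|\Delta|}\lambda\sum_y\Tr\{\tau_y^{-1/2}\tau_y\tau_y^{-1/2}\}
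\leq|\cX|^{|\Delta|}\,2^{-\delta n}.
\end{align*}
Fix $\beta\in(0,\frac12)$ with $h_2(\beta)+N\beta\leq\delta/2$. There are at most
$2^{nh_2(\beta)}$ sets of size at most $\beta n$, and therefore
\begin{align}
\sum_{|\Delta|\leq\beta n}q_K(\Delta)\leq2^{-\delta n/2}. \label{eq:few}
\end{align}

\subsubsection{Two receivers with few qubits in common cannot both pass}
Distinct projectors $\Pi_{c,a}$ and $\Pi_{c',a'}$ satisfy
$\|\Pi_{c,a}\Pi_{c',a'}\|^2\leq\kappa$, where $\kappa=\cos^2\frac\pi{2N}<1$. Let
$\nu=(1-\kappa)/N$ and
\begin{align*}
\eta(L,K)=\Big(\sum_\Delta q_K(\Delta)\,(1-\nu)^{|L\cap\Delta|}\Big)^{1/4}.
\end{align*}

\begin{lem}\label{lem:two}
If $K$ and $K'$ are both disjoint from $L$, then
\begin{align*}
\|M(L,K')M(L,K)\psi\|\leq2\cdot4^{|K\cap K'|+e}\,\eta(L,K).
\end{align*}
\end{lem}

The idea is that two receivers can both pass only if they name nearly the same
state of $C_L$. The second receiver then fixes the bases without knowing $v$. Bob
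must answer in those bases, and for that he needs the tables.

\begin{proof}
Throughout, $E$, $Q$, $F$ and $D_z$ refer to $K$. For
$w\in(\ZN\times\{0,1\})^L$ write $\Pi_w=\bigotimes_{i\in L}\Pi_{w_i}$. We first
consider an operator
\begin{align}
M'=\sum_wG_w\otimes\Pi_w, \label{eq:outside}
\end{align}
where $\{G_w\}$ is a sub-POVM on $C_{E\setminus L}$ that may depend on $(x,j)$ but
not on $v$. We will show that
\begin{align}
\|M'M(L,K)\psi\|\leq\eta(L,K). \label{eq:claim}
\end{align}

Fix $v$ and write $T^L=T^L_{K,v}$. As $M'$ commutes with $F$, we have
$\|M'FT^LF\psi\|\leq\|M'T^LF\psi\|$, where
\begin{align*}
M'T^L=\sum_{z,w}D_z\otimes G_w\otimes\Pi_w\Pi_L(z,x,v).
\end{align*}
The operators $D_z\otimes G_w$ form a sub-POVM. The Schwarz inequality for
completely positive subunital maps thus gives
\begin{align*}
(M'T^L)^\dagger M'T^L\leq\sum_{z,w}\|\Pi_w\Pi_L(z,x,v)\|^2\,D_z\otimes G_w .
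\end{align*}
The $i$th factors of $\Pi_w$ and $\Pi_L(z,x,v)$ coincide exactly when
$z_i=g((x_i,w_i),v_i)$. For $J\subseteq L$ write
$g_J(x,w,v)=\big(g((x_i,w_i),v_i)\big)_{i\in J}$. Let $J$ be random and contain
each index of $L$ independently with probability $1-\kappa$. If the factors differ
at $k$ indices, then
\begin{align*}
\|\Pi_w\Pi_L(z,x,v)\|^2\leq\kappa^k=\Pr\nolimits_J\{z_J=g_J(x,w,v)\}.
\end{align*}
The resulting upper bound only grows if we add $I-\sum_wG_w$ to one of the $G_w$.
So we may now take $\{G_w\}$ to be a POVM. Put
\begin{align*}
\tau_{x,j,w}=\Tr_{C_E}\{G_wF\rho_{x,j}F\}\geq0,\qquad
\sum_w\tau_{x,j,w}=\tau_{x,j}.
\end{align*}
These operators do not depend on $v$ or $J$. For a value $\zeta$ of $z_J$ let
\begin{align*}
D_\zeta=\sum_{z:\,z_J=\zeta}D_z,\qquad
\sigma_{y,\zeta}=\sum_{x_E,w:\ g_J(x,w,v)=\zeta}\tau_{x,j,w},\qquad
\sum_\zeta\sigma_{y,\zeta}=\tau_y .
\end{align*}
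We have shown that
\begin{align}
\|M'FT^LF\psi\|^2\leq\E_J\,P_{\rm guess}(J,v),\qquad
P_{\rm guess}(J,v)=\sum_{y,\zeta}\Tr\{D_\zeta\sigma_{y,\zeta}\}. \label{eq:guess}
\end{align}

Following \cite{BK}, apply the Cauchy--Schwarz inequality to the families
$\tau_y^{1/4}D_\zeta\tau_y^{1/4}$ and $\tau_y^{-1/4}\sigma_{y,\zeta}\tau_y^{-1/4}$.
Since $D_\zeta\leq I$, we have
$\sum_{y,\zeta}\Tr\{D_\zeta\tau_y^{1/2}D_\zeta\tau_y^{1/2}\}\leq\sum_y\Tr\tau_y\leq1$.
Hence
\begin{align}
P_{\rm guess}(J,v)^2&\leq\sum_{y,\zeta}
\langle\sigma_{y,\zeta},\sigma_{y,\zeta}\rangle_y\nonumber\\
&=\sum_j\sum_{x,\hat x:\,x_K=\hat x_K}\sum_{w,\hat w}
\mathbf 1\{g_J(x,w,v)=g_J(\hat x,\hat w,v)\}\,
\langle\tau_{x,j,w},\tau_{\hat x,j,\hat w}\rangle_y . \label{eq:pgm}
\end{align}
All terms are nonnegative, and only the indicator depends on $(J,v)$.

Let $i\in L$ with $x_i\neq\hat x_i$, and write $w_i=(c,a)$ and
$\hat w_i=(\hat c,\hat a)$. There is at least one $v_i$ with
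$g((x_i,w_i),v_i)\neq g((\hat x_i,\hat w_i),v_i)$. This is clear if $c\neq\hat c$.
If $c=\hat c$, note that the table $x_i\oplus\hat x_i$ is nonzero and vanishes at
$0$, so one of its entries differs from $a\oplus\hat a$. With probability at least
$\nu$, the index $i$ lies in $J$ and $v_i$ takes such a value. These events are
independent for different $i$. The mean of the indicator is therefore at most
$(1-\nu)^{|L\cap\Delta|}$, where $\Delta=\{i:x_i\neq\hat x_i\}$. Summing over $w$ and
$\hat w$ in (\ref{eq:pgm}) gives
\begin{align*}
\E_{J,v}\,P_{\rm guess}(J,v)^2\leq\eta(L,K)^4 .
\end{align*}
Now (\ref{eq:claim}) follows from (\ref{eq:guess}), the triangle inequality and
Jensen's inequality.

It remains to treat $M(L,K')$. By its definition, it equals
$\sum_wG_w\otimes\Pi_w$ for a sub-POVM $\{G_w\}$ on $C_{K'}C_0$. This sub-POVM does
not depend on $v$, because $M(L,K')$ contains its own average over indices. Let
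$O=C_{K\cap K'}C_0$, which consists of $k'=|K\cap K'|+e$ qubits. Expand in the
$4^{k'}$ Hermitian Pauli operators $\Sigma$ on $O$:
\begin{align*}
G_w=\sum_\Sigma\Sigma\otimes\big(G_w^{\Sigma,+}-G_w^{\Sigma,-}\big),\qquad
G_w^{\Sigma,\pm}=2^{-k'}\Tr_O\Big\{\frac{I\pm\Sigma}2\,G_w\Big\}.
\end{align*}
For each $\Sigma$ and each sign, $\{G_w^{\Sigma,\pm}\}_w$ is a sub-POVM on
$C_{K'\setminus K}$, and $K'\setminus K\subseteq E\setminus L$. So $M(L,K')$ is a sum
of $2\cdot4^{k'}$ terms $\pm\Sigma M'$ with $M'$ of the form (\ref{eq:outside}).
Each $\Sigma$ is unitary, and the lemma follows from (\ref{eq:claim}).
\end{proof}

\subsubsection{For $p\geq1/2$ there are enough erased qubits for a second receiver}
Let $0<\xi<1$. Let $L$ contain each index of $[n]$ independently with probability
$\xi$, and let $K$ be a uniformly random subset of $[n]\setminus L$. Then $K$
contains each index independently with probability $(1-\xi)/2$. Given $K$, the
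other indices belong to $L$ independently, each with probability at least $\xi$.
Since $q_K$ does not depend on $L$, (\ref{eq:few}) gives
\begin{align*}
\E\,\eta(L,K)^4\leq2^{-\delta n/2}+(1-\nu\xi)^{\beta n}\leq2\cdot2^{-\mu\xi n},
\qquad\mu=\min\{\delta/2,\,\nu\beta\}.
\end{align*}

Apply Lemma \ref{lem:fourier} with auxiliary variable $L$, with $b$ the indicator
string of $K$ in $[n]\setminus L$, and with $M(b)=M(L,K)$. By (\ref{eq:M}) its mean
$P$ is at least the mean of $\phi(K)$ under the present distribution. Let $K'$ be
the set given by $b'$. Each index outside $L$ lies in $K\cap K'$ independently with
probability $(1+\theta)/4$, so
\begin{align*}
\E\,16^{|K\cap K'|}\leq\big(1+4(1+\theta)\big)^n .
\end{align*}
Lemma \ref{lem:two} and the Cauchy--Schwarz inequality now give
\begin{align}
|h(\theta)|\leq2\cdot4^e\big(\E\,16^{|K\cap K'|}\big)^{1/2}\big(\E\,\eta^4\big)^{1/4}
\leq3\cdot4^e\big(1+4(1+\theta)\big)^{n/2}\,2^{-\mu\xi n/4}. \label{eq:h}
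\end{align}

Suppose $p>1/2$ and $e=o(n)$. Take $\xi=2p-1$. Then $K$ has the same distribution
as in the source, so $P_{\rm pass}\leq P+o(1)$ by (\ref{eq:trunc}). The bound
(\ref{eq:h}) tends to zero for all $\theta$ close enough to $-1$. By Lemma
\ref{lem:fourier}(ii) we get $P\to0$, which proves (b).

Suppose $p=1/2$ and $e=o(\sqrt n)$. Take $\xi=(e+1)^{1/2}n^{-3/4}$, so that
$\xi n/(e+1)\to\infty$ and $n\xi^2\to0$. In the source, $K$ is uniform. The relative
entropy of the present distribution of $K$ from the uniform one is at most $n\xi^2$
nats. By Pinsker's inequality and (\ref{eq:trunc}), we again have
$P_{\rm pass}\leq P+o(1)$. By Lemma \ref{lem:fourier}(i) and (\ref{eq:h}),
\begin{align*}
P(2P-1)\leq h(-1)\leq3\cdot4^e\,2^{-\mu\xi n/4}\to0 .
\end{align*}
Hence $\limsup_nP_{\rm pass}\leq1/2$, which proves (c).

\section{Discussion of the Results}

Fluctuations of order $\sqrt n$ in a source normally do not affect the rate,
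because a few more transmitted bits absorb them. At $p=1/2$ the quantity that
fluctuates is the entanglement available for merging. It falls short half of the
time, typically by about $\sqrt n$ ebits, and classical messages from Alice cannot
replace it. Corollary \ref{cor}(a) shows that this is the right scale. A similar
link between strong converses and the effect of sublinear resources is known for
classical networks \cite{KK}. The order of the gap is the largest possible, since
$\log\dim A=N$ and the rate $\log\dim A$ is always achievable \cite{Winter}.

The results also limit the form of the general converse asked for in \cite{HM}.
The classical rate $H_G(U|V)$ is continuous on distributions with a fixed support.
In Example \ref{ex:main} the support of $\rho^{AB}$ is fixed, and so is the
distribution of $(U,V)$, yet $R^*(0)$ jumps from $1$ to $N/2$. No expression that is
continuous on states of fixed support can therefore equal $R^*(0)$ in general.
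Likewise, a lower bound that stays valid whenever $o(n)$ ebits are added misses
$R^*(0)$ at $p=1/2$ by at least a factor $N/2$.

Our counterexample is an entangled state without full rank, and within the family
the strong converse fails at a single value of $p$. We do not know whether it can
fail for a separable state or for a state of full rank. We also do not know whether
$R^*(\epsilon)$ is constant on $[0,1/2)$ for every instance. Theorem \ref{thm:main}
shows that no general statement of this kind can go beyond that interval.

\end{document}
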